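# A Sharp Threshold for Global Convergence of Mildly Parameterized Neural Networks beyond Orthogonal Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ma (2022) proved that gradient descent (GD) trains two-layer ReLU networks of logarithmic width to zero loss when the data satisfy $y_iy_jx_i^\top x_j\ge0$ for all pairs, together with a covering condition. We determine how far this assumption can be relaxed. For $n$ unit vectors with $y_iy_jx_i^\top x_j\ge-\varepsilon$, the threshold is exactly $\varepsilon=1/(n-1)$. For every larger $\varepsilon$, we construct a balanced, well-conditioned, nearly orthonormal dataset on which GD from small initialization fails unless the width is exponential in $n$. When $n\varepsilon\to\infty$, GD can fit only a vanishing fraction of a linearly separable dataset, at every width. For every $\varepsilon<1/(n-1)$, we prove global convergence at width $O(\log n)$, with both layers trained and no covering condition. The main tool is a monotonicity principle for a single neuron, whose error does not depend on how often the activation pattern changes.

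## 1 Introduction

Outside the kernel regime, global convergence of GD for narrow ReLU networks is known mainly for structured data. Wang and Ma [13] prove it at width $O(\log n)$ for *orthogonally separable* data, in which no two label-signed inputs $y_ix_i$ form an obtuse angle. They also need a covering condition, and they leave the weakening of their data assumption to future work.

In their setting no sample ever pushes a neuron in a direction that harms another sample, and all activation patterns are fixed after one step. An arbitrarily small correlation of the wrong sign breaks this argument. It is less clear whether it breaks the theorem. We therefore ask:

> *When a mildly parameterized network is trained by GD from small initialization,*
>
> *1. How much correlation of the wrong sign is enough to destroy global convergence, and can more width restore it?*
>
> *2. Does GD converge on every dataset with less than this amount?*

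For unit vectors, the answers are as follows.

**Main Theorem 1** (Informal statement of Theorems 4.1 and 4.2). *For large even $n$ and every $\varepsilon>1/(n-1)$, there is a balanced, linearly separable dataset with $y_iy_jx_i^\top x_j\ge-\varepsilon$ on which the loss stays bounded away from zero unless the width is $e^{\Omega(n)}$. For $1/n\ll\varepsilon\le1/(2\sqrt n)$, there is such a dataset on which GD fits only $O(1/\varepsilon)$ samples, whatever the width.*

**Main Theorem 2** (Informal statement of Theorem 5.1 and Corollary 5.2). *If $y_iy_jx_i^\top x_j\ge-\varepsilon$ with $\varepsilon<1/(n-1)$, then GD on both layers converges to zero loss at width $O(\log n)$. The rate is $O(1/t)$ with a constant learning rate, and faster than every polynomial with an adaptive one.*

The required width thus jumps from logarithmic to exponential at $\varepsilon=1/(n-1)$. Keeping the covering condition does not improve the order of the threshold (Theorem 4.3).

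## 2 Related Work

**Orthogonally separable data.** Phuong and Lampert [11] introduced this setting for gradient flow. Min, Mallada and Vidal [8] obtained rates when all signed correlations are strictly positive, and Min, Zhu and Vidal [9] treated several classes. Wang and Ma [13] analyzed GD. None of these results allows a correlation of the wrong sign.

**Nearly orthogonal data.** A second line of work bounds correlations from both sides. Frei et al. [5] study leaky ReLU networks. For ReLU networks with a fixed output layer, Kou, Chen and Gu [7] prove an $O(1/t)$ rate at logarithmic width when $|x_i^\top x_j|\le1/(Cn)$ for a large constant $C$. They show that the loss derivatives of all samples stay comparable. Our assumption permits tight clusters next to isolated points, so we cannot rely on this property. For gradient flow with square loss, Dana, Pillaud-Vivien and Bach [3] assume that the off-diagonal part of the Gram matrix has norm $O(n^{-1/2})$, and Town et al. [12] assume orthonormal inputs. The data class of Theorem 5.1 contains those of [7] and [13], and its constant is optimal.

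**Failure of GD.** Brutzkus et al. [2] show failure below logarithmic width on orthonormal data. Boursier and Flammarion [1] show failure of arbitrarily wide networks with square loss.

The closest earlier result is due to George et al. [6], who study hinge loss with a fixed output layer on a noisy mixture. Once the signal exceeds order $1/n$, a minority of mislabeled points eventually activates no neuron. Our examples use this mechanism, in which a majority switches off a minority. Our contributions are the exact threshold, its matching converse, and the loss of almost the entire dataset. These hold for exponentially tailed losses with both layers trained.

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\sigma(u)=\max\{u,0\}$. The symbols $O$, $\Omega$ and $\asymp$ hide absolute constants.

### 3.2 Problem settings

The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $0<\|x_i\|\le1$. Put
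$$z_i=y_ix_i,\qquad G_{ij}=z_i^\top z_j,\qquad r=\min_i\|x_i\|^2 .$$
The data are *balanced* if the two classes have equal size. They have *margin* $\gamma$ if some unit vector has inner product at least $\gamma$ with every $z_i$.

**Definition 3.1.** The data are *$\varepsilon$-orthogonally separable* if $G_{ij}\ge-\varepsilon r$ for all $i\ne j$. We set
$$\lambda=\frac{n\varepsilon}{1+\varepsilon},$$
so that $\lambda<1$ if and only if $\varepsilon<1/(n-1)$.

Assumption 4.1 of [13] asks for balanced data, $\varepsilon=0$, and the following *covering condition*: there is $\mu_0>0$ such that, whenever $v^\top x_i\le0$, some $j$ has $v^\top x_j>0$ and $G_{ij}\ge\mu_0$.

We use the model and the independent initialization of [13]:
$$f(x;\theta)=\sum_{k=1}^ma_k\sigma(b_k^\top x),\qquad a_k(0)\sim\mathrm{Unif}\{\pm1/\sqrt m\},\qquad b_k(0)\sim\mathcal N\Big(0,\frac{\kappa^2}{md}I_d\Big).$$
The loss is $\ell(u)=\log(1+e^{-u})$ or $\ell(u)=e^{-u}$, and $g=-\ell'$. GD is run on both layers of
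$$\mathcal L(\theta)=\frac1n\sum_i\ell(y_if(x_i;\theta)),$$
with learning rates $\eta_t\ge0$ and the convention $\sigma'(0)=0$. We abbreviate
$$M_i(t)=y_if(x_i;\theta(t)),\quad g_i(t)=g(M_i(t)),\quad L_t=\mathcal L(\theta(t)),\quad \beta_t=\frac{\eta_t}n\sum_ig_i(t).$$
Always $\beta_t\le\eta_tL_t$, and for the logistic loss also $\beta_t\le\eta_t$.

Each probability below refers to an event that depends only on the initialization. On that event, the conclusion holds for all learning rates that satisfy the stated conditions, including adaptive ones. Throughout, $\delta\in(0,1)$.

## 4 Failure above the Threshold

### 4.1 Exponential width immediately above the threshold

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge200$ be even, $d\ge n$ and $\rho\in(0,1/10]$, and define $\varepsilon$ by $\lambda=1+\rho$. There is a balanced, $\varepsilon$-orthogonally separable dataset of unit vectors, with $|G_{ij}|\le10/n$ for $i\ne j$ and $\frac14I\preceq G\preceq7I$, for which the following holds. Suppose*
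$$\kappa\le c\rho,\qquad \kappa\sqrt{\frac{\log(2mn/\delta)}d}\le\frac{c\rho^2}n,\qquad \beta_t\le c\min\Big\{\rho^2,\frac1n\Big\},\qquad \sum_t\eta_t\ge1 .$$
*Then, with probability at least $1-\delta-3me^{-n/2000}$, a fixed set of $\lceil\rho n/3\rceil$ samples has $M_i(t)\le0$ for all sufficiently large $t$, and $L_t\ge\rho\,\ell(0)/3$ for all $t$.*

Since $\rho$ may be arbitrarily small, this covers every $\varepsilon>1/(n-1)$.

### 4.2 Failure at every width

The next two results use the regime $\kappa=O(\eta_0/n)$ of [13]. As in that paper, the only restriction on the width is $d=\Omega(\log m)$.

**Theorem 4.2.** *Let $n$ be even, $d\ge n$, $\varepsilon\le1/(2\sqrt n)$ and $2\lceil2/\varepsilon\rceil<n$. There is a balanced, linearly separable, $\varepsilon$-orthogonally separable dataset of unit vectors with the following property. If $20n\kappa\le\eta_0\le1$ and $\beta_t\le1/(16n)$, then, with probability at least $1-me^{-d/2}$, all but $2\lceil2/\varepsilon\rceil$ samples have $M_i(t)\le0$ for all $t\ge1$.*

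**Theorem 4.3.** *Let $n\ge44$ be even and $d\ge2$. There is a balanced dataset with norms in $[1/2,1]$ and margin $1/4$ such that:*

- *$G_{ij}\ge-4/(n-4)$, and every negative entry of $G$ involves sample $1$;*
- *the covering condition holds with $\mu_0=1/3$ for all $v$ outside one hyperplane.*

*If $20n\kappa\le\eta_0\le1$ and $\beta_t\le1/128$, then, with probability at least $1-me^{-d/2}$, we have $M_1(t)\le0$ for all $t\ge1$.*

### 4.3 Discussion

All three datasets are linearly separable, so two neurons can fit them. The failure is one of optimization.

For fixed $\rho$, Theorem 4.1 covers $\kappa=O(1/n)$. It also covers a small constant $\kappa$ once $d=\Omega(n^2\log(mn/\delta))$. Its dataset is nearly orthogonal, so for our training procedure a two-sided bound $|x_i^\top x_j|\le10/n$ does not guarantee convergence either.

The hyperplane excluded in Theorem 4.3 contains an initial weight with probability zero. If the output layer is frozen, as in Theorem 5.3 of [13], the proofs of Theorems 4.2 and 4.3 apply with no restriction on $\beta_t$.

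## 5 Global Convergence below the Threshold

For $\rho\in(0,1)$, define
$$V=\frac{r\rho^2}{1200\,n^2m},\qquad R_t=\max\{1,\|\theta(t)\|\}.$$

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let the data be $\varepsilon$-orthogonally separable with $\lambda\le1-\rho$. Suppose $m\ge4\log(n/\delta)$, $\kappa\le\rho/4$, and $\eta_tL_tR_t^6\le c_0V^2$ for all $t$. Then, with probability at least $1-\delta-me^{-d/2}$, we have $L_t\le2$ and*
$$L_t\le2L_s\exp\Big(-V\sum_{l=s}^{t-1}\eta_lL_l\Big)\qquad\text{for all }s\le t. \tag{1}$$

**Corollary 5.2.** *Under the same assumptions on the data, $m$ and $\kappa$, and on the same event, there is an absolute constant $c_1>0$ such that:*

*(a) If $\eta_t=\eta\le c_1V^5$, then $L_t\le8/(V\eta t)$.*

*(b) If $\eta_t=c_0V^2/(L_tR_t^6)$, then $L_t\le4e\exp\big(-c_1(V^6t)^{1/7}\big)$.*

The theorem needs no covering condition, no class balance, and no upper bound on the correlations. The price is an inverse polynomial learning rate, smaller than those in [7, 13].

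For the logistic loss, any sufficiently small $\kappa$ and constant learning rate satisfy the conditions of both Theorem 4.1 and Corollary 5.2. The two sides of the threshold therefore concern the same algorithm.

## 6 Proof Sketch and Techniques

### 6.1 Neuron partition with a common drag

Following [13], a neuron is *true* for a sample if the sign of its output weight equals the label, and *false* otherwise. It is *living* for the sample if its pre-activation is positive, and *dead* otherwise.

On a living neuron, sample $i$ pushes its own pre-activation in the helpful direction with strength $g_i$. The harm from all other samples is at most a drag common to all of them, namely $\lambda/n$ times the sum of the living pushes. The threshold $\lambda=1$ is the point at which this drag can equal the average push.

### 6.2 Proof outline of Theorem 4.1

Just above the threshold, nearly all samples must be living on one neuron before the drag can win. One class of a balanced dataset is not enough. In our construction, a weakly correlated group of positive samples makes every positive neuron false-living on the negative class. The negative samples then keep each other living, and the combined drag switches off the remaining positive samples.

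To make this permanent, we show that output weights never change sign. For gradient flow this follows from balancedness [4]. For GD we combine approximate balancedness with the perceptron argument [10].

### 6.3 Proof outline of Theorem 5.1

Activation patterns may keep changing, and each crossing of a ReLU kink causes a first-order error in the usual descent inequality. We avoid counting crossings. Fix one neuron and a time window in which the $g_i$ barely change. We show that the sum of its signed outputs over any level set $\{i:g_i>\tau\}$ is nondecreasing, up to the size of seven steps per sample. Integrating over $\tau$ gives descent of the loss.

It remains to show that no sample loses its last true-living neuron. Related arguments appear in [3, 6]. A sample about to do so has $g_i$ at least roughly $g(0)$, while descent keeps the average of the $g_j$ at most roughly $g(0)$. Its push therefore exceeds the drag.

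## 7 Conclusion and Future Work

The global convergence theorem of Wang and Ma extends to signed correlations above $-1/(n-1)$, and at subexponential width it extends no further. Our results leave open the single value $\varepsilon=1/(n-1)$, the largest fraction of samples that can be lost for a given $\lambda>1$, and the optimal learning rate below the threshold.

## Appendix A. Preparation

### A.1 Losses, initialization and one-step updates

Both losses satisfy $0\le\ell''\le g\le\ell$. Hence $\log g$ and $\log\ell$ are $1$-Lipschitz. Moreover $g=\psi(\ell)$, where $\psi(x)=1-e^{-x}$ or $\psi(x)=x$. In both cases $\psi$ is concave and increasing, $\psi(0)=0$, and $\psi(x)\ge x/3$ on $[0,2]$.

By Gaussian concentration, the event
$$\mathcal E_0=\{\|b_k(0)\|\le2\kappa/\sqrt m\ \text{ for all }k\}$$
has probability at least $1-me^{-d/2}$. We always work on $\mathcal E_0$, where $|M_i(0)|\le2\kappa$. In every theorem $\kappa\le1/4$.

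Let $\xi_k=\operatorname{sgn}a_k(0)$, and call neuron $k$ *positive* if $\xi_k=1$. Define
$$\alpha_k=\xi_ka_k,\qquad u_k=\xi_kb_k,\qquad \theta_k=(a_k,b_k),\qquad v_{ki}=u_k^\top z_i .$$
The pair $(k,i)$ is true if $\xi_k=y_i$, and false otherwise. Put $w_{ki}=\max\{v_{ki},0\}$ for a true pair and $w_{ki}=\min\{v_{ki},0\}$ for a false pair. The pair is living exactly when $w_{ki}\ne0$, and
$$M_i=\sum_k\alpha_kw_{ki}.$$

Let $p_{ki}=g_i$ for a living pair and $p_{ki}=0$ for a dead one. With $e_k=\frac{\eta_t}n\sum_jp_{kj}z_j$, a GD step is
$$\alpha_k\leftarrow\alpha_k+e_k^\top u_k,\qquad u_k\leftarrow u_k+\alpha_ke_k,\qquad \|e_k\|\le\beta_t. \tag{2}$$
If the data are $\varepsilon$-orthogonally separable and $\alpha_k(t)\ge0$, then
$$v_{ki}(t+1)-v_{ki}(t)\ge h_t\big(p_{ki}(t)-D(t)\big),\qquad h_t=\frac{r(1+\varepsilon)\eta_t\alpha_k(t)}n,\qquad D=\frac\lambda n\sum_jp_{kj}. \tag{3}$$

**Lemma A.1** (Short intervals). *If $\sum_{t_0\le t<t_1}\beta_t\le B\le1$, then for $t_0\le t\le t_1$,*
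$$\|\theta_k(t)-\theta_k(t_0)\|\le2B\|\theta_k(t_0)\|,\qquad|M_i(t)-M_i(t_0)|\le8B\|\theta(t_0)\|^2.$$

*Proof.* By (2), one step moves $\theta_k$ by at most $\beta_t\|\theta_k\|$. This gives the first bound, since $e^B-1\le2B$. Each product $\alpha_kw_{ki}$ then changes by at most $(4B+4B^2)\|\theta_k(t_0)\|^2$. ∎

### A.2 Output weights keep their signs

**Lemma A.2.** *If the data have margin $\gamma>0$ and $\beta_t\le\gamma^2/8$ for all $t$, then $\alpha_k(t)\ge1/(2\sqrt m)$ for all $k$ and $t$.*

*Proof.* Fix $k$ and rescale $(\alpha,u)$ by $\sqrt m$, so that $\alpha(0)=1$ and $\|u(0)\|\le1/2$. Assume inductively that $\alpha(s)\ge1/2$ and $\|u(s)\|\le2\alpha(s)$ for $s<t$. Set
$$P_s=\frac{\eta_s}n\sum_jp_{kj}(s)\le\frac{\gamma^2}8,\qquad\Lambda=\sum_{s<t}\alpha(s)P_s,\qquad A=\max_{s<t}\alpha(s).$$
The vector $e(s)$ has norm at most $P_s$, and its component along the separating direction is at least $\gamma P_s$. Hence $\|u(s)\|\le\frac12+\Lambda$ for $s\le t$, and $\gamma\Lambda\le\|u(t)\|+\frac12$.

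By (2), step $s$ changes $\alpha^2-\|u\|^2$ by $(e^\top u)^2-\alpha^2\|e\|^2$. This lies between $-\frac{\gamma^2}8A\,\alpha(s)P_s$ and $\frac12A\,\alpha(s)P_s$.

The upper bound gives $A^2\le1+(\frac12+\Lambda)^2+\frac12A\Lambda$, and so $A\le2(1+\Lambda)$. The lower bound then gives
$$\alpha(t)^2-\|u(t)\|^2\ge\frac34-\frac{\gamma^2}4\Lambda(1+\Lambda)\ge\frac34-\frac{(1+\|u(t)\|)^2}4 .$$
Thus $\alpha(t)^2\ge\frac14+\frac12\|u(t)\|^2$. Also $\alpha(t)\ge(1-2P_{t-1})\alpha(t-1)>0$. This closes the induction. ∎

## Appendix B. Proof details of Theorem 4.1

### B.1 The dataset

Split $[n]$ into three groups:

- $\lceil\rho n/3\rceil\le0.04n$ *victims*, with label $+1$;
- $K=n/2-\lceil\rho n/3\rceil\in[0.46n,0.5n]$ *anchors*, with label $+1$;
- $n/2$ *helpers*, with label $-1$.

Let $G_{ii}=1$, let $G_{ij}=10/n$ for distinct anchors, and let $G_{ij}=-\varepsilon$ for all other distinct pairs. Note that $\varepsilon=\lambda/(n-\lambda)\le1.11/n$.

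On vectors that sum to zero over the anchors and over their complement, $G$ has eigenvalues $1-10/n$ and $1+\varepsilon$. On the remaining plane it acts as
$$\begin{pmatrix}1+10(K-1)/n&-\varepsilon\sqrt{K(n-K)}\\-\varepsilon\sqrt{K(n-K)}&1-(n-K-1)\varepsilon\end{pmatrix}.$$
The diagonal entries lie in $[5.5,6]$ and $[0.4,1]$, and the off-diagonal entry has modulus at most $0.56$. Hence $\frac14I\preceq G\preceq7I$.

Choose $z_i\in\mathbb R^d$ with Gram matrix $G$, and put $x_i=y_iz_i$. Every convex combination of the $z_i$ has squared norm at least $1/(4n)$, so the data have margin $1/(2\sqrt n)$. Lemma A.2 therefore applies when $c\le1/32$.

For victims and helpers, (3) holds with equality. In particular, once a positive neuron is dead on a victim, it remains dead on that victim forever.

### B.2 Initialization

With probability at least $1-\delta$, for all $k$ and $i$,
$$|v_{ki}(0)|\le\omega:=\kappa\sqrt{2\log(2mn/\delta)/(md)}.$$

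Up to scale, the initial pre-activations of one neuron on the anchors have the law of $\sqrt{10/n}\,Z_0+\sqrt{1-10/n}\,Z_j$, with independent standard Gaussians. The first term is at least $-0.1$, except with probability $e^{-n/2000}$. Given any such value, the anchors are living independently, each with probability at least $0.45$.

By Hoeffding's inequality and a union bound, every neuron is initially living on at least $K/3\ge0.15n$ anchors, except with probability $2me^{-n/2000}$. Since $d\ge n$, these events and $\mathcal E_0$ hold together with the probability claimed.

### B.3 All anchors become living

Put $\zeta=\rho/10$, and let $T$ be the first time with $\sum_{t<T}\beta_t\ge\rho/400$. For small $c$, Lemma A.1 gives $|M_i(t)|\le0.07\rho$ up to time $T$, and hence
$$g_i(t)/g(0)\in[1-\zeta,1+\zeta].$$
In particular $\beta_t\ge0.49\eta_t$ before $T$, so $T$ is finite.

Fix a positive neuron and drop its index. In (3), divide $p$ and $D$ by $g(0)$ and multiply $h_t$ by $g(0)$, keeping the same letters. Living samples now have $p_i\in[1-\zeta,1+\zeta]$, and $h_t\asymp\beta_t/(n\sqrt m)$. Let
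$$H(t)=\sum_{l<t}h_l,\qquad E=\omega+\max_{t<T}h_t .$$
Then $H(T)\asymp\rho/(n\sqrt m)$ and $E=O(c\rho^2/(n\sqrt m))$. We choose $c$ so small that
$$E\le\rho H(T)/100. \tag{4}$$

As long as $0.15n$ anchors are living, every anchor $i$ satisfies
$$\sum_jG_{ij}p_j\ge1.5(1-\zeta)-0.6(1+\zeta)\ge(1+\varepsilon)/2 .$$
So $v_i$ increases by at least $h_t/2$. By induction, this holds at every step before $T$.

Let $t_0$ be the first time with $H(t_0)>2\omega$. Then $H(t_0)\le2E$, and all anchors are living on $[t_0,T]$. For victims and helpers we have $|p_i-D|\le2$. Hence $|v_i(t_0)|\le5E$, and each step changes $v_i$ by at most $2E$.

### B.4 The helpers supply the remaining drag

For $t\in[t_0,T]$, define
$$H'(t)=H(t)-H(t_0),\qquad Y(t)=\sum_{l=t_0}^{t-1}h_l\big(D(l)-(1-\zeta)\big),\qquad Y_*=\min_{[t_0,T]}Y\le0 .$$

**Lemma B.1.** *For every helper $j$ and every $t\in[t_0,T]$,*
$$\sum_{l=t_0}^{t-1}h_lp_j(l)\ge(1-\zeta)H'(t)+Y_*-7E.$$

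*Proof.* Let $s\in[t_0,t]$ be the least time such that $j$ is living throughout $[s,t)$. These steps contribute at least $(1-\zeta)(H'(t)-H'(s))$. If $s=t_0$, we are done.

Otherwise $j$ is dead at time $s-1$. The pair is false, so $v_j(s-1)\ge0$ and $v_j(s)\ge-2E$. Equality in (3) gives
$$\sum_{l=t_0}^{s-1}h_lp_j(l)=v_j(s)-v_j(t_0)+Y(s)+(1-\zeta)H'(s)\ge-7E+Y_*+(1-\zeta)H'(s).$$
Adding the two contributions proves the lemma. ∎

**Proof of Theorem 4.1.** Suppose that a victim $i$ is living on this neuron throughout $[0,T]$. The anchors, the helpers and $i$ together number at least $(1-\rho/3)n$, and $\lambda(1-\rho/3)\ge1+\rho/2$. We sum their contributions to $D$, using Lemma B.1 and $\lambda/2\le0.55$. For $t\in[t_0,T]$, this gives
$$Y(t)\ge\frac\rho2(1-\zeta)H'(t)+0.55\,(Y_*-7E).$$
Evaluating at a minimizer of $Y$ yields $Y_*\ge-9E$. Substituting back, $Y(T)\ge\frac\rho2(1-\zeta)H'(T)-9E$. Therefore
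$$v_i(T)\le5E+2\zeta H'(T)-Y(T)\le14E-\frac\rho4H'(T)<0,$$
by (4) and $H'(T)\ge H(T)-2E$. This is a contradiction.

So by time $T$ every positive neuron is dead on every victim, and it stays dead. The other neurons keep negative output weights. Thus each victim has $M_i(t)\le0$ for $t\ge T$, which gives $L_t\ge\rho\,\ell(0)/3$. Before $T$, we have $L_t\ge\ell(0)/2$. ∎

## Appendix C. Proof details of Theorems 4.2 and 4.3

In both theorems $\kappa\le1/(20n)$, so $g_i(0)/g(0)\in[0.95,1.05]$. Put $\Delta=\eta_0g(0)/(n\sqrt m)$. Since $g(0)\ge1/2$, we have $\|u_k(0)\|\le\Delta/5$ on $\mathcal E_0$.

**Proof of Theorem 4.2.** Let $K=\lceil2/\varepsilon\rceil$ and $N=n-2K$. Take orthonormal vectors $z_1,\dots,z_N$, half with each label. Since $N\varepsilon^2\le1/4$, there is a unit vector $z$ with $z^\top z_i=-\varepsilon$ for all $i\le N$. Add $K$ copies of $(z,+1)$ and $K$ copies of $(-z,-1)$.

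The Gram matrix of $z,z_1,\dots,z_N$ has least eigenvalue $1-\varepsilon\sqrt N\ge1/2$. So the data have margin $1/\sqrt{2n}$, and Lemma A.2 applies.

Almost surely, each neuron is initially living on exactly $K$ of the added samples. For $i\le N$, it follows that
$$v_{ki}(1)\le\Delta\,(0.2+1.05-0.95K\varepsilon)<0 .$$
Hence every true pair $(k,i)$ with $i\le N$ is dead at time $1$. It remains dead, because $G_{ij}\le0$ for $j\ne i$ and $\alpha_k>0$. Thus $M_i(t)\le0$ for $t\ge1$. ∎

**Proof of Theorem 4.3.** Write $n=2K+4$, so $K\ge20$. In a plane, take
$$z_1=(0,1),\qquad z_A=(1/2,-2/K),\qquad z_B=(4/5,3/5).$$
The positive class consists of $z_1$, $z_B$ and $K$ copies of $z_A$. The negative class consists of $-z_B$ and $K+1$ copies of $-z_A$.

The only negative signed correlation is $z_1^\top z_A=-4/(n-4)$. The direction $(1,1)/\sqrt2$ gives margin $1/4$, so Lemma A.2 applies. Every $v$ not orthogonal to $z_B$ activates one of $\pm z_B$, and $z_B$ has inner product at least $1/3$ with all three vectors. This is the covering condition.

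The vector $z_B-z_A$ has inner product at least $0.08$ with each of $z_1,z_A,z_B$. Hence $v_{kB}-v_{kA}$ is nondecreasing for every neuron.

Almost surely, each neuron is initially living on at least $K$ samples of type $A$ and on exactly one of type $B$. Therefore
$$\begin{aligned}
v_{k1}(1)&\le\Delta\,(0.2+1.05\cdot1.6-0.95\cdot2)<0,\\
v_{kA}(1)&\ge\Delta\,(-0.2+0.95K/4-0.105)>0,\\
v_{kB}(1)-v_{kA}(1)&\ge\Delta\,(-0.2+0.95\cdot0.08K)>0 .
\end{aligned}$$
For $t\ge1$, the positive samples of types $A$ and $B$ thus satisfy $M_B\ge M_A$, and so $g_B\le g_A$.

A positive neuron with $v_{k1}<0<v_{kA}$ moves in the direction $Kg_Az_A+g_Bz_B$. This vector has positive inner product with $z_A$. Its inner product with $z_1$ is $-2g_A+0.6g_B<0$. By induction, every positive neuron is dead on sample $1$ for all $t\ge1$. ∎

## Appendix D. Proof details of Theorem 5.1

Increasing $\varepsilon$ if necessary, assume $\lambda=1-\rho$. We have
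$$z_i^\top\sum_jz_j\ge r(1-(n-1)\varepsilon)\ge r\rho ,$$
so the data have margin $r\rho/n$. For $c_0\le1$, Lemma A.2 gives $\alpha_k(t)\ge1/(2\sqrt m)$, and (3) holds at all times.

### D.1 Monotonicity for a single neuron

**Lemma D.1.** *Fix a neuron, drop its index, and fix an interval $[t_0,t_1]$. Let $q_1,\dots,q_n>0$. Suppose that throughout the interval $|p_i(t)-q_i|\le\rho q_i/4$ whenever $i$ is living, and that each step changes each $v_i$ by at most $J$. Then*
$$\sum_iq_i\big(w_i(t_1)-w_i(t_0)\big)\ge-7J\sum_iq_i .$$
*If some $i_*$ with $q_{i_*}=q_*:=\max_iq_i$ is true-living at $t_0$, then $\frac{\rho^2}4q_*^2\sum_{t=t_0}^{t_1-1}h_t$ may be added to the right side.*

*Proof.* **Step I: a bound for one sample.** For any subinterval $[s,s']$ with $s<s'$,
$$w_i(s')-w_i(s)\ge\sum_{t=s}^{s'-1}h_t(p_i(t)-D(t))-3J. \tag{5}$$
For a true pair, this holds step by step with no error. Indeed, the increment of $w_i$ is at least that of $v_i$ when $i$ is living, and is nonnegative when $i$ is dead.

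Consider a false pair. If it is dead throughout $[s,s')$, the left side of (5) is at least $-J$ and the sum is nonpositive. Otherwise, let $a$ and $b$ be its first and last living times in $[s,s')$.

If $a=s$, then $w_i(s)=v_i(a)$. If not, then $w_i(s)=0$ and $v_i(a)\ge-J$. In both cases $w_i(s)\le v_i(a)+J$.

Next, $v_i(b+1)\le J$, and either $s'=b+1$ or $w_i(s')\ge-J$. In both cases $w_i(s')\ge v_i(b+1)-2J$.

Now sum (3) from $a$ to $b$. The remaining terms of the sum in (5) are nonpositive, so (5) follows.

**Step II: intervals with large drag.** Fix a level $\tau>0$ and define
$$S=\{i:q_i>\tau\},\quad X=\sum_{i\in S}w_i,\quad\tau'=(1-\rho/4)\tau,\quad Y(t)=\sum_{l=t_0}^{t-1}h_l(D(l)-\tau').$$
For $j\notin S$ we have $(1-\rho)p_j\le\tau'$. Since $nD=(1-\rho)\sum_jp_j$,
$$(1-\rho)\sum_{i\in S}(p_i-D)\ge nD-(n-|S|)\tau'-|S|D=(n-|S|)(D-\tau').$$
By (5), if $Y(s')\ge Y(s)$, then $X(s')-X(s)\ge-3J|S|$.

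**Step III: intervals with small drag.** Suppose that $Y(s)\ge Y(t)\ge Y(s')$ for all $t\in[s,s']$. If $i\in S$ is living, then $p_i\ge\tau'$. So, by (3), $v_i+Y$ does not decrease at that step. We claim that $w_i(s')\ge w_i(s)-J$ for every $i\in S$.

- A true pair that is dead at $s$ has $w_i(s')\ge0=w_i(s)$.
- A true pair that is living at $s$ has $v_i(t)\ge v_i(s)+Y(s)-Y(t)\ge v_i(s)$, by induction on $t$.
- A false pair that is dead at $s'$ has $w_i(s')=0\ge w_i(s)$.
- For a false pair that is living at $s'$, let $a\ge s$ be the start of its final living stretch. Then $w_i(s')\ge v_i(a)+Y(a)-Y(s')\ge v_i(a)$. Also $v_i(a)=w_i(s)$ if $a=s$, and $v_i(a)\ge-J\ge w_i(s)-J$ otherwise.

Hence $X(s')-X(s)\ge-J|S|$.

**Step IV: three intervals suffice.** If $Y(t_1)\ge Y(t_0)$, Step II applies to the whole interval. Otherwise, let $s$ be the last time with $Y(s)\ge Y(t_0)$, and let $s'$ be the first later time with $Y(s')\le Y(t_1)$. Step II applies to $[t_0,s]$ and $[s',t_1]$, and Step III applies to $[s,s']$. In all cases,
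$$X(t_1)-X(t_0)\ge-7J|S| .$$
Integrating over $\tau\in(0,\infty)$ proves the first claim.

**Step V: strict gain.** Throughout the interval, $D\le(1-3\rho/4)q_*$. So $i_*$ stays living, and $w_{i_*}$ gains at least $\rho q_*h_t/2$ at each step.

For $\tau\in[(1-\rho/2)q_*,q_*)$ we have $D\le\tau'$, so Step III applies on all of $[t_0,t_1]$ to the other members of $S$. For these levels we may therefore add $\frac\rho2q_*\sum_th_t$ to the bound of Step IV. They fill an interval of length $\rho q_*/2$, which gives the second claim. ∎

### D.2 Descent over a window

**Lemma D.2.** *There is an absolute constant $C\ge8$ with the following property. Suppose that $L_{t_0}\le2$ and that every sample has a true-living neuron at $t_0$. Put*
$$R=R_{t_0},\qquad B=\sum_{t=t_0}^{t_1-1}\eta_tL_t,\qquad\bar\beta=\max_{t_0\le t<t_1}\eta_tL_t .$$
*If $BR^2\le\rho/40$, then*
$$L_{t_1}\le L_{t_0}\big(1-4VB+CB^2R^4+C\bar\beta R^2\big).$$

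*Proof.* Quantities without a time argument are evaluated at $t_0$, and $\Delta$ now denotes the change over the window. Let $L=L_{t_0}$ and $q_i=g_i(t_0)$.

By Lemma A.1, each $M_i$ moves by at most $8BR^2\le\rho/5$. So $|g_i(t)-q_i|\le\rho q_i/4$ and $L/2\le L_t\le2L$. In particular,
$$\frac B{2L}\le\sum_t\eta_t\le\frac{2B}L .$$
We have $\Delta M_i=\sum_k(w_{ki}\Delta\alpha_k+\alpha_k\Delta w_{ki})+O(B^2R^2)$. Put $A_k(t)=\frac1n\sum_ig_i(t)w_{ki}(t)$. Taylor's theorem for $\ell$, with $\ell''\le\ell$, gives
$$L_{t_1}\le L-\sum_kA_k\Delta\alpha_k-\frac1n\sum_k\alpha_k\sum_iq_i\Delta w_{ki}+O(LB^2R^4). \tag{6}$$

For the output layer, (2) gives $\Delta\alpha_k=\sum_t\eta_tA_k(t)$. Moreover $|A_k|\le L\|\theta_k\|$, and $|A_k(t)-A_k|=O(LBR^2\|\theta_k\|)$ by Lemma A.1. Dropping the nonnegative terms $A_k^2\sum_t\eta_t$, we obtain
$$\sum_kA_k\Delta\alpha_k\ge-O(LB^2R^4).$$

For the hidden layer, apply Lemma D.1 to each neuron with $J=3\bar\beta\|\theta_k\|$. The errors contribute at most $21\bar\beta R^2L$ to (6).

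A sample with the largest $q_i$ has $q_*\ge\psi(L)\ge L/3$, and it has a true-living neuron. For that neuron, $\alpha_k\ge1/(2\sqrt m)$ and $\sum_th_t\ge rB/(4Ln\sqrt m)$. Its gain in (6) is at least
$$\frac1n\cdot\frac1{2\sqrt m}\cdot\frac{\rho^2}4\cdot\frac{L^2}9\cdot\frac{rB}{4Ln\sqrt m}=\frac{r\rho^2LB}{288\,n^2m}\ge4VLB .$$
Substituting these bounds in (6) proves the lemma. ∎

### D.3 Global convergence

**Proof of Theorem 5.1.** Take $c_0=1/(128C^2)$. At initialization, each neuron is true-living for a given sample with probability $1/4$. So every sample has such a neuron, except with probability $n(3/4)^m\le\delta$.

**Step I: windows.** Divide time into consecutive windows. A window starting at $t_0$, with $R=R_{t_0}$, ends at the first $t_1$ for which $B\ge V/(2CR^4)$. The last window may be infinite.

Within a window, Lemma A.1 gives $R_t\ge R/2$. Hence $\bar\beta\le V^2/(2C^2R^6)$ and $B\le V/(CR^4)$. Lemma A.1 also gives
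$$e^{-V}\le L_t/L_{t_0}\le e^V\quad\text{throughout the window}. \tag{7}$$
We prove by induction that, at the start of each window, $L_{t_0}\le L_0\le e^{2\kappa}\ell(0)$ and every sample has a true-living neuron.

**Step II: no sample loses its last true-living neuron.** Within the window, $L_t\le e^{2\kappa+V}\ell(0)\le2$. By concavity of $\psi$, every neuron satisfies
$$D(t)\le(1-\rho)\psi(L_t)\le e^{-\rho+2\kappa+V}g(0)\le e^{-V}g(0).$$
Suppose that sample $i$ has a true-living neuron at time $t$. If one such neuron has $v_{ki}>\beta_t\alpha_k$, then it is still living at $t+1$, by (2).

Otherwise $M_i(t)\le\beta_t\|\theta(t)\|^2\le V$, and so $g_i(t)\ge e^{-V}g(0)\ge D(t)$. By (3), all true-living neurons of sample $i$ then remain living.

**Step III: descent.** At the end of a finite window, both error terms in Lemma D.2 are at most $VB$. Hence $L_{t_1}\le e^{-2VB}L_{t_0}$, which closes the induction.

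For $s\le t$, multiply these bounds from the start of the window containing $s$ to the start of the window containing $t$. Using (7) at both ends and $B\le1$, we get
$$L_t\le e^{4V}L_s\exp\Big(-2V\sum_{l=s}^{t-1}\eta_lL_l\Big).$$
This implies (1). ∎

**Proof of Corollary 5.2.** Suppose that the learning rate condition of Theorem 5.1 holds before time $t$. The theorem then applies up to time $t$, as one sees by setting the later rates to zero.

Put $U_t=\log(4e/L_t)\ge1$. By (1), $L_s\ge L_t/2$ for $s\le t$, and
$$\sum_{s<t}\eta_sL_s\le U_t/V. \tag{8}$$
Since $M_i\le\log(1/g_i)$, and $x\log(2e/x)$ is concave and increases on $(0,2]$,
$$\frac1n\sum_ig_i(s)M_i(s)\le L_s\log(2e/L_s)\le L_sU_t .$$
By (2), for $s<t$,
$$\|\theta(s+1)\|^2-\|\theta(s)\|^2\le\frac{4\eta_s}n\sum_ig_i(s)M_i(s)+\beta_s^2\|\theta(s)\|^2\le5\eta_sL_sU_t .$$
Together with (8) and $\|\theta(0)\|^2\le2$, this gives $R_t^2\le7U_t^2/V$.

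(a) The quantity $L_tU_t^6$ is bounded by an absolute constant. So $\eta L_tR_t^6=O(\eta/V^3)\le c_0V^2$ for small $c_1$, and by induction the learning rate condition holds at all times.

Put $\phi_t=V\eta tL_t$ and $s=\lfloor t/2\rfloor$. For $t\ge2$, inequality (1) and $L_l\ge L_t/2$ give $\phi_te^{\phi_t/4}\le6\phi_s$. Since $\phi_1\le8$ and $8e^2>48$, induction gives $\phi_t\le8$.

(b) For $s\le t$ we have $U_s\le2U_t$. Hence $\eta_sL_s=c_0V^2/R_s^6=\Omega(V^5/U_t^6)$. Substituting in (8) yields $U_t^7=\Omega(V^6t)$, which is the claim. ∎
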